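\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Approximating Quadratic 0-1 Programming via Greedy Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider PIQP, the maximization of a quadratic function of $n$ binary variables under $p$ budget constraints, all data being non-negative. For $p\le\log n$, Kapoor and Kaul gave randomized approximation ratios of $O(a_{max}\frac{n}{\beta}\log^{2+\gamma}n)$ and $O(a_{max}\sqrt n\log^{2+\gamma}n)$. Here $a_{max}$ is the largest constraint coefficient, $\beta$ is a lower bound on the budgets, and $\gamma>0$ is any constant.

We give a short elementary proof of both bounds in a stronger form. The variables are split into blocks, each block is completed by the greedy rule for the linear knapsack problem, and the best completion is returned. This deterministic algorithm achieves the ratios $O(p\lceil a_{max}n/\beta\rceil)$ and $O(p^2\sqrt n)$. Its analysis needs no relaxation and no probability.
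\end{abstract}

\section{Introduction}

This paper concerns 0-1 programs of the form
\begin{eqnarray*}
\max\ X^TBX &+& c^TX\\
\text{subject to}\quad a_i^TX &\le& W_i,\quad i=1,\ldots,p,\\
X &\in& \{0,1\}^n,
\end{eqnarray*}
where the entries of $B$, $c$ and $a_i$, and the budgets $W_i$, are non-negative integers. Following Kapoor and Kaul~\cite{KK}, we call this problem PIQP. The largest entry of the constraint matrix is denoted by $a_{max}$. We assume $a_{max}\ge1$, since otherwise the all-ones vector is optimal.

The program can be read as a knapsack problem on a graph. Vertices are items that consume $p$ resources, and an edge yields its benefit when both of its ends are chosen. With one constraint, unit weights and budget $k$, it contains the {\em Dense $k$-Subgraph problem}. For that problem Feige, Kortsarz and Peleg~\cite{FKP} describe two elementary procedures, of ratios $O(k)$ and $O(n/k)$, the better of which has ratio $O(\sqrt n)$. With more work they reach an exponent below $1/3$, and Bhaskara et al.~\cite{BCCFV} obtain the ratio $O(n^{1/4+\epsilon})$.

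The case $p=1$ with arbitrary weights is the {\em Quadratic Knapsack Problem} of Gallo, Hammer and Simeone~\cite{GHS}. Pferschy and Schauer~\cite{PS} give approximation schemes for it on special graph classes. On general graphs Taylor~\cite{Taylor} obtains the ratio $O(n^{2/5+\epsilon})$, a better exponent than the one considered here. His proof rounds and buckets the data, treats five classes of subinstances, and calls the algorithm of~\cite{BCCFV}.

For several constraints, the main results of~\cite{KK} (Theorems~4.1 and~4.2 there) give randomized polynomial-time algorithms that achieve, with high probability, the ratios
\begin{equation}\label{eq:KK}
O\Big(a_{max}\frac{n}{\beta}\log^{2+\gamma}n\Big)
\qquad\text{and}\qquad
O\big(a_{max}\sqrt n\,\log^{2+\gamma}n\big).
\end{equation}
Here $p\le\log n$, $0<\beta\le\min_iW_i$, and $\gamma>0$ is any constant. The first ratio comes from randomized rounding of a second-order cone program. The analysis uses the Kim--Vu inequality~\cite{KV}, Chernoff--Hoeffding bounds, and two fallback solutions, one of which rounds a linear program. The second ratio follows by balancing the first against a separately analyzed greedy algorithm.

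\subsection{Our Results and an Outline}

We show that, for any $p$, a deterministic algorithm approximates PIQP to within each of the factors
\[
(4p+1)\Big\lceil\frac{4a_{max}n}{\beta}\Big\rceil
\qquad\text{and}\qquad
(4p+1)^2\lceil\sqrt n\,\rceil .
\]
This implies both bounds in~(\ref{eq:KK}). For bounded $p$ it removes the logarithms from both, and the factor $a_{max}$ from the second. The proof has two ingredients:
\begin{enumerate}
\item {\em Completing a fixed set.} Once a set of items is fixed, the benefit between it and the other chosen items is linear, so Dantzig's greedy rule~\cite{Dantzig} applies. Merging several constraints into one weight for this rule is standard; see~\cite{KPP}. Fixing a single item gives the local knapsack used as a fallback in~\cite{KK}, which is related to the upper planes of~\cite{GHS}. Spending half of the budget first and choosing the other half by a linear criterion appears in~\cite{FKP,Taylor}.

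\item {\em Choosing the sets to fix.} An optimal solution contains few heavy items, so these can be fixed one at a time. Light items can be fixed many at a time, so an arbitrary partition of them into a few blocks will do. Partitioning and keeping the best part is a familiar device; see Halld\'orsson~\cite{Hall}.
\end{enumerate}
Our contribution is the observation that these two steps alone prove the whole result. None of the cited theorems is used in the proof.

Section~2 fixes the notation. Section~3 analyzes the greedy completion. Section~4 describes the blocks and derives the two ratios from two choices of the block size.

\section{Preliminaries}

Since $x^2=x$ for $x\in\{0,1\}$, we may add $c$ to the diagonal of $B$ and drop the linear term. Replacing $B$ by $(B+B^T)/2$, we may also take $B=[b_{uv}]$ to be symmetric. Neither step changes the value of any solution.

We identify a solution with a subset of the set $V$ of items, and write
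\[
a_i(S)=\sum_{v\in S}a_{iv},
\qquad
b(T,S)=\sum_{u\in T}\sum_{v\in S}b_{uv},
\]
where $T$ and $S$ may overlap. A set $S$ is {\em feasible} if $a_i(S)\le W_i$ for all $i$, and its benefit is $b(S,S)$. The function $b$ is symmetric, and it is additive and non-decreasing in each argument.

We discard every item that is infeasible on its own, and assume that some item remains. The numbers $n$ and $a_{max}$ keep their original values, as they serve only as upper bounds.

\section{A Greedy Completion}

Fix a feasible set $T$. Let $r_i=W_i-a_i(T)$ be the remaining budgets, and let $U$ be the set of items $v\notin T$ for which $T\cup\{v\}$ is feasible. Define the gain and the weight of an item by
\[
g(v)=b(T,\{v\}),
\qquad
w(v)=\sum_{i:\,r_i>0}\frac{a_{iv}}{r_i},
\]
and extend both to sets by summation, so that $g(S)=b(T,S)$. The {\em completion} $S_T$ of $T$ is computed as follows.
\begin{enumerate}
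\item Sort $U$ by non-increasing $g(v)/w(v)$, with the items of weight zero first.
\item Let $P$ be the longest prefix of this list for which $T\cup P$ is feasible.
\item If $P=U$, let $S_T=T\cup U$. Otherwise let $z$ be the item following $P$, and let $S_T$ be the one of $T\cup P$ and $T\cup\{z\}$ with the larger gain.
\end{enumerate}
By construction, $S_T$ is feasible and contains $T$.

\begin{lemma}\label{lem:greedy}
Let $R\subseteq V$ be such that
\begin{enumerate}
\item[(a)] $T\cup\{v\}$ is feasible for every $v\in R$, and
\item[(b)] $a_i(R\setminus T)\le 2r_i$ for every $i$.
\end{enumerate}
Then $b(T,R)\le(4p+1)\,b(T,S_T)$.
\end{lemma}

\begin{proof}
By (a), $R\subseteq T\cup U$, which settles the case $P=U$. Otherwise $a_i(P\cup\{z\})>r_i$ for some $i$. This $r_i$ is positive, because $a_{iv}\le r_i$ for all $v\in U$. Hence $w(P\cup\{z\})>1$. Since items of weight zero come first, also $w(z)>0$.

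Put $\rho=g(z)/w(z)$. By the ordering, $g(v)\ge\rho\,w(v)$ on $P\cup\{z\}$, so
\[
\rho\ \le\ \rho\,w(P\cup\{z\})\ \le\ g(P)+g(z)\ \le\ 2g(S_T).
\]
On $U\setminus P$ we have $g(v)\le\rho\,w(v)$, and (b) gives $w(R\setminus T)\le 2p$. Therefore
\[
g(R)\ \le\ g(T\cup P)+\rho\,w(R\setminus T)\ \le\ g(S_T)+2p\rho\ \le\ (4p+1)\,g(S_T).\qedhere
\]
\end{proof}

\section{Deterministic Algorithm}

\subsection{A Block Method}

We now prove the following.

\begin{theorem}\label{thm:main}
Let $0<\beta\le\min_iW_i$. A deterministic algorithm using $O(n^2(p+\log n))$ arithmetic operations approximates PIQP to within each of the factors
\[
(4p+1)\Big\lceil\frac{4a_{max}n}{\beta}\Big\rceil
\qquad\text{and}\qquad
(4p+1)^2\lceil\sqrt n\,\rceil .
\]
The second factor holds even if some budgets are zero.
\end{theorem}

The method has an integer parameter $t\ge1$. Call an item $v$ {\em light} if $a_{iv}\le W_i/(2t)$ for every $i$, and {\em heavy} otherwise. Let $L$ and $H$ be the sets of light and heavy items.
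\begin{enumerate}
\item Split $L$ arbitrarily into $m=\lceil |L|/t\rceil$ blocks $T_1,\ldots,T_m$ of at most $t$ items each. Make each heavy item a block by itself.
\item Compute the completion $S_T$ of every block $T$.
\item Return a completion for which $b(T,S_T)$ is largest. Call this largest value $M$.
\end{enumerate}
A light block uses at most half of each budget, and single items are feasible, so all the completions are defined. The returned set is feasible, and its benefit is at least $M$ because $T\subseteq S_T$.

A block $T$ takes $O(n|T|)$ operations for its gains and $O(np+n\log n)$ for the rest of its completion. As the blocks partition $V$, the total is $O(n^2(p+\log n))$. All numbers involved have polynomial length.

\subsection{Analyzing the Objective Function}

Let $S^*$ be an optimal solution, of benefit $OPT$. Put $H^*=S^*\cap H$ and $L^*=S^*\cap L$.

\begin{lemma}\label{lem:blocks}
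$OPT\le(4p+1)\,(2|H^*|+m)\,M$.
\end{lemma}

\begin{proof}
By the symmetry and monotonicity of $b$,
\begin{align*}
OPT&=b(H^*,S^*)+b(L^*,H^*)+b(L^*,L^*)\\
&\le 2\,b(H^*,S^*)+b(L,L^*)
\ =\ 2\sum_{u\in H^*}b(\{u\},S^*)+\sum_{j=1}^m b(T_j,L^*).
\end{align*}
Every term in these two sums has the form $b(T,R)$ for a block $T$. By Lemma~\ref{lem:greedy} it is at most $(4p+1)M$, provided (a) and (b) hold.

For $T=\{u\}$ and $R=S^*$, both conditions hold because $S^*$ is feasible and contains $u$. For $T=T_j$ and $R=L^*$, we have $r_i\ge W_i/2$. A light item $v$ has $a_{iv}\le W_i/2\le r_i$, which gives (a). Also $a_i(L^*)\le W_i\le 2r_i$, which gives (b).
\end{proof}

\subsection{Approximating PIQP}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run the method for two values of $t$ and keep the better solution. By Lemma~\ref{lem:blocks}, it suffices to bound $2|H^*|+m$ in each run.

First take $t=\max\{1,\lfloor\beta/(2a_{max})\rfloor\}$. If $\beta\ge 2a_{max}$, then every item is light and $t\ge\beta/(4a_{max})$. Thus $H^*=\emptyset$ and $m\le\lceil 4a_{max}n/\beta\rceil$. If $\beta<2a_{max}$, then $2|H^*|+m\le 2n<4a_{max}n/\beta$. This proves the first factor.

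Next take $t=\lceil\sqrt n\,\rceil$, so that $m\le t$. For each $i$, the feasible set $S^*$ contains fewer than $2t$ items with $a_{iv}>W_i/(2t)$. Hence $|H^*|\le 2pt$ and $2|H^*|+m\le(4p+1)t$. This proves the second factor, without reference to $\beta$.
\end{proof}

If $\beta\ge a_{max}n$, then the all-ones vector is feasible and optimal. Otherwise $\lceil 4a_{max}n/\beta\rceil\le 5a_{max}n/\beta$. Substituting $p\le\log n$ in Theorem~\ref{thm:main} therefore gives the following statement. Since $a_{max}\ge1$, it contains both bounds~(\ref{eq:KK}) of Kapoor and Kaul.

\begin{theorem}
PIQP with $p\le\log n$ constraints has a deterministic polynomial-time approximation of ratio $O(\sqrt n\log^2n)$. If $0<\beta\le\min_iW_i$, it is solved exactly when $\beta\ge a_{max}n$, and to within a factor $O(a_{max}\frac{n}{\beta}\log n)$ otherwise. For bounded $p$, the two ratios are $O(\sqrt n)$ and $O(a_{max}\frac{n}{\beta})$.
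\end{theorem}

\end{document}
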